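# Look Before You Scale: Optimal One-Pass Group-wise Quantization after a Random Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bit weights are commonly stored as short integer codes with one scale per group, and are computed by alternating scale selection with error correction. We ask how these two steps should be combined. A group with a free scale makes an error proportional to its own energy, so the cost of the groups not yet quantized acts as a ridge penalty that can be computed in advance. This leads to RiSO (Riccati Scale Optimization), which has the asymptotic cost of GPTQ plus one scale sweep per group. For every weight vector, positive definite Hessian and finite grid with values of both signs, a suitable setting of its one parameter bounds its error by an explicit ridge regression.

Our main result concerns Haar-rotated layers of growing width, with the grid, group size and a condition number bound $\kappa$ fixed. There, RiSO is optimal up to a factor $1+o(1)$ among all *one-pass* strategies, which fix the groups in a given order without inspecting the orientation of later grids. For Gaussian weights we compute this optimum for every spectrum and find its exact worst case against the random-coding curve. In this setting, 2-bit codes with their scales beat every 1.04-bit quantizer on every spectrum. GPTQ with scales chosen group by group has no such guarantee, and can be worse than RiSO by a factor of order $\kappa/\ln^3\kappa$.

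## 1 Introduction

Post-training quantization (PTQ) of a linear layer involves two decisions: a scale for each group of weights, and a grid point for each weight. Amboage et al. [1] showed that their algorithm PiSO optimizes a single scale exactly under round-to-nearest (RTN) assignments. They then combined it with error correction [2, 3] in three ways. In their group-wise experiments, selecting each scale just before its group is quantized gave the best perplexity. They left a tighter analysis of these combinations to future work.

The underlying question is what the best combination is, and how close it comes to the information-theoretic limit. The sharpest analyses of error correction do not answer it. They assume an unbounded grid [4, 5, 6], or entropy coding at high rate [7, 8]. On a grid with two or four points, any error pushed into a later group changes the scale that this group needs, and hence the error that it makes in turn.

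We show that this feedback can be accounted for exactly. A free scale makes a group's squared error homogeneous of degree two in its input, so the cost of all later groups can be priced by a quadratic form. The resulting algorithm uses early groups to *shrink* the later ones. The later groups then have fine grids on which to make the final corrections.

**Contributions.**

1. We introduce RiSO and prove a deterministic oracle inequality for it. The inequality holds for every weight vector and positive definite Hessian, even at one bit (Theorem 1).
2. For a Haar rotation, fixed grid and group size, and bounded condition number, we prove that RiSO is asymptotically optimal among one-pass strategies, for every weight vector (Theorem 2).
3. In the same setting with Gaussian weights, we give a formula for the optimum and a sharp bound on it that does not depend on the spectrum (Theorem 3, Corollary 4). Interleaved GPTQ misses this optimum by an unbounded factor (Proposition 5).

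## 2 Background and Related Work

**Notation.** Output channels are treated separately, so we fix one weight vector $w\in\mathbb R^D$. For activations $X$, let $H=X^\top X$, assumed positive definite (after damping, if necessary). With $\|a\|_M^2=a^\top Ma$, the error of $v\in\mathbb R^D$ is
$$\mathcal L(v)=\|w-v\|_H^2 .$$
The objective $\|Xw-\tilde Xv\|^2$ of Qronos [3] has this form up to an additive constant, with $H=\tilde X^\top\tilde X$ and $H^{-1}\tilde X^\top Xw$ in place of $w$.

There are $K=D/G$ groups of size $G\ge2$. The matrix $E_k\in\mathbb R^{D\times G}$ embeds the coordinates of group $k$, and $v_k=E_k^\top v$. The grid $\mathbb G$ is finite and contains values of both signs. Each quantized group must lie in
$$\mathcal C=\{sq:\ s\in\mathbb R,\ q\in\mathbb G^G\}.$$
Two constants describe this format:
$$\gamma=\frac{\text{largest gap of }\mathbb G}{\min(\max\mathbb G,\,-\min\mathbb G)},\qquad \delta=\mathbb E\sin^2\varphi\in(0,1).$$
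Here $\varphi$ is the angle between a uniformly random direction in $\mathbb R^G$ and the nearest line of $\mathcal C$. Thus $\delta$ is the mean relative error of exact data-free scale optimization [9].

**Greedy rounding.** Chee et al. [4] prove that GPTQ is optimal among linear feedback rules on the unbounded integer grid, and that clamping can break this. They recover a finite-grid bound, with logarithmic factors, by modifying the feedback and rounding stochastically. GPTQ is Babai's algorithm when nothing is clipped [5, 6], and Zhang et al. [10] bound its error for sufficiently large alphabets. In these results the scales are fixed before rounding begins.

**Scale selection.** The closest algorithms to ours are the group-wise interleaving of [1], SchurQuant [11] and SoScale [12]. They fit the current group while treating later groups as exact real numbers. JARQ [13] refines scales and codes alternately, and von Berg et al. [14] derive an asymptotic scale landscape for RTN. We know of no earlier characterization of the optimal interleaving.

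**Rate-distortion limits.** Let $w\sim N(0,I)$, and let $H$ have eigenvalues $\lambda_i$. Every code with $R$ bits per weight has expected error per weight at least the waterfilling value
$$\mathsf D_{\rm wf}(R)=\min\Big\{\tfrac1D\sum_i\lambda_ie_i:\ 0<e_i\le1,\ \ \tfrac1{2D}\sum_i\log_2\tfrac1{e_i}\le R\Big\}.$$
Harbuzova, Ordentlich and Polyanskiy [15] show nonconstructively that one codebook attains the *random-coding curve*, with error and rate
$$m(\theta)=\frac1D\sum_i\frac{\lambda_i}{1+\theta\lambda_i},\qquad R_{\rm rc}(\theta)=\frac1{2D}\sum_i\log_2(1+\theta\lambda_i).$$
Their Theorem 3 states that, at equal error, this rate exceeds the waterfilling rate by at most $0.11$ bit. WaterSIC [7, 8] is efficient and within $0.255$ bit of waterfilling, using entropy coding in the high-rate limit. Li [16] shows that rotation does not make GPTQ equivalent to waterfilling in that limit. We work instead with fixed-length codes of one fixed bit-width.

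**Borrowed ideas.** Riccati recursions for control-dependent noise are classical [17]. Our error identity is a source-coding analogue of MMSE decision feedback [18]. Decreasing amplitudes are used for successive refinement in sparse regression codes [19] and distributed noise shaping [20]. The unbiased rescaling in Theorem 1(ii) is that of DRIVE and EDEN [21]. Lemma B.4 follows the resolvent method of Pastur and Vasilchuk [22], and the constant in Theorem 3 comes from Specht's reverse AM–GM inequality [23].

## 3 Methods

### 3.1 The Cost of the Remaining Groups

The following model motivates the algorithm; the theorems do not assume it. Let $z$ be $w$ minus the groups quantized so far, and suppose that a residual $z$ left after group $k$ eventually costs $z^\top P_kz$. Suppose also that group $k$ can reproduce any target $a$ without bias, with isotropic noise of total variance $\omega\|a\|^2$. Aiming at $a$ then costs $\|z-E_ka\|_{P_k}^2+\mu_k\|a\|^2$, with $\mu_k$ as below. Minimizing over $a$ gives the next quadratic form.

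**Backward pass.** Given $\omega>0$, set $P_K=H$. For $k=K,\dots,1$, set
$$M_k=E_k^\top P_kE_k,\qquad \mu_k=\omega\,\frac{\operatorname{tr}M_k}{G},\qquad P_{k-1}=\big(P_k^{-1}+\mu_k^{-1}E_kE_k^\top\big)^{-1}.\tag{1}$$
This pass is shared by all channels.

### 3.2 Scale Selection for the Current Group

**Forward pass.** Set $z_0=w$. For $k=1,\dots,K$:

1. Compute the target and its ridge-regularized version,
$$x_k=M_k^{-1}E_k^\top P_kz_{k-1},\qquad y_k=(M_k+\mu_kI)^{-1}M_kx_k.\tag{2}$$
2. List the RTN assignments $q$ of $y_k/s$ as $s$ sweeps the nonzero reals, as in PiSO. Add one assignment obtained by derandomized stochastic rounding of $y_k$ (Appendix A).
3. Let $v_k$ minimize $\|sq-x_k\|_{M_k}^2$ over the listed $q$ and all real $s$. Set $z_k=z_{k-1}-E_kv_k$.

**Algorithm analysis.** RiSO takes $O(D^3)$ arithmetic operations per layer. Per channel it takes $O(D^2)$ operations and $K$ sweeps. As $\omega\to0$, the $M_k$ and $x_k$ become the Schur complements and corrected weights of block GPTQ. The penalties $\mu_k$ differ from GPTQ's damping in two ways: they vary across groups, and they pull toward zero instead of toward $w$.

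### 3.3 Integration with Rotations

With a rotation $U$, one quantizes the problem $(U^\top w,U^\top HU)$ and reconstructs $Uv$. We write a Haar rotation as
$$U=V\operatorname{diag}(O_1,\dots,O_K),$$
where $V\in O(D)$ and $O_k\in O(G)$ are independent and Haar distributed. The matrix $V$ determines the subspace of each group, and $O_k$ orients the grid inside that subspace.

**One-pass strategies.** A strategy is *one-pass* if each $v_k\in\mathcal C$ is a function of $w,H,V,O_1,\dots,O_k$ and independent randomness. It may use unlimited computation, nonlinear feedback, and any choice of scale and assignments within a group.

RiSO is one-pass, because rotating later groups changes neither $M_k$, $\mu_k$ nor $x_k$. For contiguous groups in a fixed order, so are GPTQ and the group-wise strategies of [1]. They ignore later groups or solve least-squares problems over them, and both operations are unaffected by such rotations.

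## 4 Results

All proofs are in Appendix B.

**A guarantee for every layer.**

**Theorem 1 (Oracle inequality).** *Let $H\succ0$ and $w$ be arbitrary.*

*(i) If $\omega\ge G\gamma^2/4$, the output of RiSO satisfies*
$$\mathcal L(v)\le w^\top P_0w=\min_{u\in\mathbb R^D}\Big\{\|w-u\|_H^2+\sum_k\mu_k\|u_k\|^2\Big\}.\tag{3}$$

*(ii) Suppose that each group is first rotated by an independent Haar matrix $O_k$. Then (3) holds in expectation whenever $\omega\ge\frac{G}{G-1}\mathbb E\tan^2\varphi$.*

Taking $u=w$ gives $\mathcal L(v)\le\frac\omega G\sum_k\operatorname{tr}(M_k)\|w_k\|^2$. This is an analogue of the usual pivot bound for GPTQ, with no assumption about clipping and no logarithmic factor. The minimum in (3) also lets the algorithm avoid groups with large pivots.

**Optimality.** From here on, $\mathbb G$, $G$ and $\kappa$ are fixed, and $H$ is normalized to have spectrum in $[1,\kappa]$. The rotation is as in Section 3.3, and RiSO uses
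$$\omega=\delta/(1-\delta).$$
We write $\varepsilon=\sqrt{\ln D/D}$. Unless stated otherwise, constants and the meaning of "large $D$" depend only on $\mathbb G,G,\kappa$.

**Theorem 2 (Optimal interleaving).** *Let $P_0$ be computed by (1) from $V^\top HV$, and put $\Delta(w)=w^\top VP_0V^\top w$. For large $D$, with probability at least $1-1/D$ over $V$, the following hold for all $w$:*

*(i) RiSO has expected error at most $(1+C\varepsilon)\Delta(w)$.*

*(ii) Every one-pass strategy has expected error at least $(1-C\varepsilon)\Delta(w)$.*

*Expectations are over $O_1,\dots,O_K$ and the strategy's own randomness.*

**The value of the optimum.** Define
$$n(\theta)=1-\theta m(\theta)=\frac1D\sum_i\frac1{1+\theta\lambda_i},\qquad p(\theta)=\frac{m(\theta)}{n(\theta)}.$$
For $\tau\in[0,\infty)^K$, let $\Theta(\tau)$ be the unique nonnegative root (Lemma B.3) of
$$n(\theta)=\frac1K\sum_{j=1}^K\frac1{1+p(\theta)\tau_j}.\tag{4}$$
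For $k=K,\dots,0$, define recursively
$$\theta_k=\Theta(0,\dots,0,\tau_{k+1},\dots,\tau_K),\qquad p_k=p(\theta_k),\qquad \tau_k=\frac1{\omega p_k}\ \ (k\ge1).\tag{5}$$
Finally, with $\ell=(1-\delta)/\ln(1/\delta)$, let
$$R_\star(\delta)=\frac12\min_{0\le t\le1}\Big[t\log_2\frac1\delta-\log_2\big(t+(1-t)\delta\big)\Big]=\frac{1-\delta/\ell-\ln\ell}{2\ln2}.\tag{6}$$
The minimum is attained where $t+(1-t)\delta=\ell$. The first expression shows that $R_\star$ is positive and nonincreasing in $\delta$.

**Theorem 3 (Exact value and sharp worst case).** *Let $w\sim N(0,I)$.*

*(i) On the event of Theorem 2, the least expected error per weight of a one-pass strategy is $(1+O(\varepsilon))\,m(\theta_0)$. The same holds for the error of RiSO.*

*(ii) For every spectrum in $[1,\kappa]$,*
$$R_{\rm rc}(\theta_0)\ \ge\ R_\star(\delta)-\frac{\log_2\kappa}{2K}.$$

*(iii) For every $\xi>0$ there is a $\kappa$ such that, for all large $D$, some spectrum in $[1,\kappa]$ has $R_{\rm rc}(\theta_0)\le R_\star(\delta)+\xi$.*

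**Corollary 4 (Comparison with the Shannon limit).** *Let $w\sim N(0,I)$ and fix $0\le R<R_\star(\delta)-0.11$. For every $\kappa$ and large $D$ (depending also on $R$), on the event of Theorem 2, RiSO has expected error per weight at most $\mathsf D_{\rm wf}(R)$. For $R>R_\star(\delta)$, no one-pass strategy has this guarantee for all $\kappa$ and all spectra.*

Fixing the scale in advance shows that $\delta$ is at most the error of the optimally scaled grid on one standard Gaussian. Max [24] computed this error for the symmetric uniform grids. The following bounds therefore hold for these grids at every group size $G\ge2$.

| Code bits $B$ (scales excluded) | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\delta$ is at most | 0.3634 | 0.1189 | 0.0375 | 0.01155 |
| $R_{\rm rc}(\theta_0)$ for $H=I$ is at least | 0.73 | 1.53 | 2.36 | 3.21 |
| $R_\star(\delta)$ is at least | 0.63 | 1.15 | 1.51 | 1.77 |
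| Waterfilling rate matched on every spectrum | 0.52 | 1.04 | 1.40 | 1.66 |

The last row does not depend on $\kappa$. The scales need only a bounded average number of bits per group (Appendix A), so their cost per weight vanishes as $G$ grows.

**Comparison with GPTQ.** Call a strategy *causal* if each quantized group depends on the rotated weights only through its own group and the earlier ones. The group order and all other choices may depend on the rotated Hessian. When $X=\tilde X$, GPTQ with the group-wise interleaving of [1] is causal, for either of their objectives and any damping. So is RTN with their independent or sequential scales. RiSO is not causal, because $z_{k-1}$ contains the later weights.

**Proposition 5 (Causal strategies have no such guarantee).** *Let $w\sim N(0,I)$. There are $c,C>0$, depending only on $\mathbb G$ and $G$, such that for every large $\kappa$ the following holds for some sequence of spectra in $[1,\kappa]$. With probability tending to one over $V$ as $D\to\infty$, RiSO has expected error at most $CD$, and every causal strategy has expected error at least $cD\kappa/\ln^3\kappa$. Waterfilling reaches the latter error at rate $O(\ln\ln\kappa/\ln\kappa)$.*

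## 5 Conclusion

After a Haar rotation, the asymptotically best one-pass combination of scale selection and error correction runs an ordinary scale sweep on a different target. That target accounts for the energy left to later groups. With it, fixed-length low-bit codes reach a positive Shannon rate on Gaussian weights for every bounded spectrum. Better scale selection within a causal pass cannot achieve this.

**Limitations and future work.** The lower bound in Theorem 2 does not cover methods that revisit groups or choose their order from the Hessian. We have not tracked the dependence of $C$ on $\kappa$, nor treated Hadamard rotations. Theorem 1(i) needs a more conservative $\omega$ than Theorem 2. This work contains no experiments, and the effect of RiSO on perplexity remains to be measured.

# Appendix

## A Implementation Details

**Backward pass.** By the Woodbury identity,
$$P_{k-1}=P_k-P_kE_k(M_k+\mu_kI)^{-1}E_k^\top P_k.\tag{7}$$
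Each update costs $O(D^2G)$. The forward pass needs only the rows $E_k^\top P_k$, which contain $D^2$ numbers in total.

**Refitting.** For $q\ne0$, the best scale is $q^\top M_kx_k/q^\top M_kq$. The numerator and denominator are maintained along the sweep by the updates of [1]. If $y_k=0$, then $x_k=0$ and we set $v_k=0$.

**The additional assignment.** Put $s_0=\|y_k\|_\infty/\min(\max\mathbb G,-\min\mathbb G)$, so that every entry of $y_k/s_0$ lies within the range of the grid. Round these entries independently and without bias to neighboring grid values, obtaining a random $q$. Then fix the entries one at a time, each time choosing the value with the smaller conditional expectation of $\|s_0q-x_k\|_{M_k}^2$. This takes $O(G^2)$ operations, and the final value is at most the initial expectation.

**Storing the scales.** In the setting of Corollary 4, adjust each scale so that $\|v_k\|$ becomes the nearest multiple $j_k\beta\sqrt{G/\kappa}$, where $0<\beta\le1/2$. This moves $v$ by at most $\beta\sqrt D$ in the $H$-norm. Since $\mathbb E\|v\|^2\le2D+2\,\mathbb E\mathcal L=O(\kappa D)$, the mean of $j_k^2$ is $O(\kappa^2/\beta^2)$. By Jensen's inequality, a sign and an Elias code for $j_k$ take $O(\log(\kappa/\beta))$ bits per group on average. A small constant $\beta$ fits within the slack in the proof of Corollary 4.

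## B Proofs

### B.1 The error identity and the oracle inequality

**Lemma B.1 (Error identity).** *For any $v\in\mathbb R^D$, put $z_k=w-\sum_{j\le k}E_jv_j$ and define $x_k,y_k$ by (2). Let $N_k=\mu_kM_k(M_k+\mu_kI)^{-1}$. Then*
$$\mathcal L(v)=w^\top P_0w+\sum_kd_k(v_k),$$
*where*
$$d_k(a)=\|a-y_k\|^2_{M_k+\mu_kI}-\mu_k\|a\|^2=\|a-x_k\|_{M_k}^2-x_k^\top N_kx_k.\tag{8}$$

*Proof.* Let $b=E_k^\top P_kz_{k-1}$, so that $b=M_kx_k=(M_k+\mu_kI)y_k$. By (7),
$$z_k^\top P_kz_k-z_{k-1}^\top P_{k-1}z_{k-1}=v_k^\top M_kv_k-2b^\top v_k+b^\top(M_k+\mu_kI)^{-1}b.$$
Completing the square around $y_k$ or around $x_k$ gives the two forms of $d_k(v_k)$. Now sum over $k$, using $z_0=w$, $z_K=w-v$ and $P_K=H$. ∎

In particular,
$$\mathcal L(v)+\sum_k\mu_k\|v_k\|^2=w^\top P_0w+\sum_k\|v_k-y_k\|^2_{M_k+\mu_kI}.\tag{9}$$
The vectors $x_k,y_k$ depend on $v$ only through $v_1,\dots,v_{k-1}$. Choosing $v_k=y_k$ successively in (9) therefore proves the equality in (3). By the second form in (8), RiSO minimizes $d_k$ over all multiples of the listed assignments.

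**Lemma B.2 (The sweep finds a nearest point).** *For $y\ne0$, some nearest point $\pi(y)$ of $\mathcal C$ is a multiple of an assignment in the sweep of $y$. The angle between $y$ and $\pi(y)$ is bounded away from a right angle, uniformly in $y$.*

*Proof.* The set $\mathbb G^G$ spans $\mathbb R^G$. By compactness of the sphere, the angle to the nearest line of $\mathcal C$ is uniformly less than a right angle. Hence a nearest point $sq$ has $s\ne0$.

Each $q_i$ is a nearest grid value to $y_i/s$, and any other choice of nearest values gives the same distance. The RTN assignment on a sweep interval whose closure contains $s$ is such a choice. ∎

**Proof of Theorem 1.** If a random vector $a$ has mean $y_k$, then (8) gives
$$\mathbb E\,d_k(a)=\mathbb E\|a-y_k\|_{M_k}^2-\mu_k\|y_k\|^2.\tag{10}$$
If $y_k=0$, then $d_k(v_k)=0$, so assume $y_k\ne0$.

(i) Take $a=s_0q$ from Appendix A. Its entries are independent, with variances at most $\gamma^2\|y_k\|_\infty^2/4$. Thus
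$$\mathbb E\|a-y_k\|^2_{M_k}\le\frac{\gamma^2}4\|y_k\|^2\operatorname{tr}M_k\le\mu_k\|y_k\|^2.$$
After derandomization and refitting, $d_k(v_k)\le\mathbb E\,d_k(a)\le0$. Lemma B.1 gives (3).

(ii) Work in the unrotated coordinates, where group $k$ is chosen in $O_k\mathcal C$. In these coordinates the backward pass does not depend on the $O_j$. Condition on $O_1,\dots,O_{k-1}$, which fixes $y=y_k$.

Let $a=O_k\pi(O_k^\top y)/\cos^2\varphi$, where $\varphi$ is the angle between $y$ and $O_k\mathcal C$. Then $a-y$ is orthogonal to $y$ and has norm $\|y\|\tan\varphi$. Its law is invariant under all orthogonal maps that fix $y$. It therefore has mean zero and covariance
$$\frac{\mathbb E\tan^2\varphi}{G-1}\big(\|y\|^2I-yy^\top\big)\preceq\frac\omega G\|y\|^2I.$$
By (10), $\mathbb E\,d_k(a)\le0$. By Lemma B.2, the choice of RiSO is at least as good as $a$. Summing over $k$ completes the proof. ∎

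### B.2 The backward pass after a Haar rotation

**Lemma B.3 (The scalar equation).** *The function $p$ is nonincreasing, takes values in $[1,\kappa]$, and satisfies $n=1/(1+\theta p)$. Equation (4) has a unique nonnegative root. This root lies in $[0,\max_j\tau_j]$, and is smooth and nondecreasing in each $\tau_j$.*

*Proof.* The value $p(\theta)$ is a weighted mean of the $\lambda_i$, and the identity follows from $n+\theta m=1$. We have $1/p=1/m-\theta$, and $-m'\ge m^2$ by Cauchy–Schwarz. Hence $(1/p)'\ge0$.

Let $F(\theta)$ be the left side of (4) minus its right side. Then
$$F'(\theta)\le n'(\theta)\le-(1+\theta\kappa)^{-2}.\tag{11}$$
Also $F(0)\ge0\ge F(\max_j\tau_j)$, and $F$ increases with each $\tau_j$. The claims follow, with smoothness given by the implicit function theorem. ∎

Put $A=V^\top H^{-1}V$, so that $\kappa^{-1}I\preceq A\preceq I$. Since $H$ commutes with a reflection, the law of $A$ is unchanged if $V$ is Haar on $SO(D)$. We assume this in the next two lemmas. We use concentration on $SO(D)$ [25, Theorem 5.17]: a function that is $L$-Lipschitz in Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-cDt^2/L^2}$, for an absolute constant $c>0$ and $D\ge3$.

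**Lemma B.4 (Mean resolvent).** *Let $\tau\in[0,1/\omega]^K$ be deterministic. Put $T=\sum_j\tau_jE_jE_j^\top$, $Q=(A+T)^{-1}$ and $\theta=\Theta(\tau)$. Then, uniformly in $\tau$ and with matrix errors in operator norm,*
$$\mathbb EQ=\big(p(\theta)^{-1}I+T\big)^{-1}+O(1/D),\qquad \tfrac1D\mathbb E\operatorname{tr}Q=m(\theta)+O(1/D).$$

*Proof.* We first derive an identity. Let $Y$ be a bounded random symmetric matrix whose law is invariant under conjugation by $SO(D)$. Let $Z$ be deterministic and symmetric, with $Y+Z\succeq\kappa^{-1}I$, and put $S=(Y+Z)^{-1}$.

For antisymmetric $\Omega$, differentiating along $e^{t\Omega}Ye^{-t\Omega}$ gives $\mathbb E[S(\Omega Y-Y\Omega)S]=0$. Choose $\Omega=e_ae_j^\top-e_je_a^\top$, take entry $(i,j)$, and sum over $j$. The result is entry $(i,a)$ of
$$\mathbb E\big[\operatorname{tr}(YS)\,S-\operatorname{tr}(S)\,SY\big]=\mathbb E\big[S^2Y-SYS\big].\tag{12}$$
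In both applications below the right side is $O(1)$, and we substitute $SY=I-SZ$.

Define
$$\bar m=\tfrac1D\mathbb E\operatorname{tr}Q,\qquad \bar\theta=\frac{\mathbb E\operatorname{tr}TQ}{\mathbb E\operatorname{tr}Q}\in[0,1/\omega],\qquad \bar n=\tfrac1D\mathbb E\operatorname{tr}AQ=1-\bar\theta\bar m.$$
Since $1+1/\omega=1/\delta$, we have $\delta I\preceq Q\preceq\kappa I$. Thus $\bar m\ge\delta$ and $\bar n\ge\delta/\kappa$.

The map $V\mapsto Q$ is $2\kappa^2$-Lipschitz in Frobenius norm. The normalized traces of $Q$, $TQ$ and $AQ=I-TQ$ are therefore $O(D^{-1/2})$-Lipschitz, and their standard deviations are $O(1/D)$. After dividing (12) by $D$, we may replace these traces by their means at a cost of $O(1/D)$.

With $(Y,Z)=(A,T)$, this gives
$$(\mathbb EQ)(\bar nI+\bar mT)=\bar mI+O(1/D).\tag{13}$$
With $(Y,Z)=(VTV^\top,H^{-1})$ we have $S=VQV^\top$, and it gives
$$(\mathbb ES)(\bar\theta I+H^{-1})=I+O(1/D).$$
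Solving for $\mathbb ES$ and taking traces yields $\bar m=m(\bar\theta)+O(1/D)$. Hence $\bar n=n(\bar\theta)+O(1/D)$ and $\bar m/\bar n=p(\bar\theta)+O(1/D)$.

Now solve (13) for $\mathbb EQ$, take the normalized trace, and multiply by $\bar n/\bar m$. This shows that $\bar\theta$ satisfies (4) up to $O(1/D)$. By (11), $\bar\theta=\theta+O(1/D)$. Both claims follow, because $m$ and $p$ have bounded derivatives on $[0,1/\omega]$. ∎

The penalties of RiSO depend on $V$, so Lemma B.4 does not apply to them directly. We compare them with the deterministic sequence (5).

**Lemma B.5 (Isotropy).** *For large $D$, with probability at least $1-1/D$, the backward pass on $V^\top HV$ satisfies, for all $k$,*
$$M_k=p_kI+O(\varepsilon),\qquad \mu_k=\omega p_k+O(\varepsilon),\qquad \tfrac1D\operatorname{tr}P_0=m(\theta_0)+O(\varepsilon).$$

*Proof.* Take the $\tau_j$ from (5); they lie in $[0,1/\omega]$ because $p_j\ge1$. Put $T_k=\sum_{j>k}\tau_jE_jE_j^\top$ and $Q_k=(A+T_k)^{-1}$. Each entry of $Q_k$ is an $O(1)$-Lipschitz function of $V$. Lemma B.4, concentration and a union bound show that, with probability at least $1-1/D$,
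$$(1-\varepsilon_1)p_kI\preceq E_k^\top Q_kE_k\preceq(1+\varepsilon_1)p_kI\quad\text{for all }k,\qquad \big|\tfrac1D\operatorname{tr}Q_0-m(\theta_0)\big|\le\varepsilon_1,$$
where $\varepsilon_1=O(\varepsilon)$.

Let $r=\kappa/(\kappa+\omega)<1$ and $\zeta=2\varepsilon_1/(1-r)$, and take $D$ large enough that $\zeta\le1/2$. From $T_k\preceq(\kappa/\omega)A$ we get $T_k\preceq r(A+T_k)$.

We show by downward induction that $1/(\mu_k\tau_k)\in[1-\zeta,1+\zeta]$. Suppose that this holds for all $j>k$. Since $P_k^{-1}=A+\sum_{j>k}\mu_j^{-1}E_jE_j^\top$, the difference $P_k^{-1}-Q_k^{-1}$ lies between $-\zeta T_k$ and $\zeta T_k$. Therefore
$$\frac{Q_k}{1+r\zeta}\preceq P_k\preceq\frac{Q_k}{1-r\zeta}.\tag{14}$$
It follows that
$$\frac1{\mu_k\tau_k}=\frac{Gp_k}{\operatorname{tr}M_k}\in\Big[\frac{1-r\zeta}{1+\varepsilon_1},\ \frac{1+r\zeta}{1-\varepsilon_1}\Big]\subseteq[1-\zeta,1+\zeta].$$
The inclusion holds because $\varepsilon_1(1+\zeta)\le(1-r)\zeta$. This closes the induction, so (14) holds for all $k\ge0$ and gives the three estimates. ∎

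### B.3 Optimality

**Proof of Theorem 2.** Fix $V$ in the event of Lemma B.5. Work with the problem $(V^\top w,V^\top HV)$, renamed $(w,H)$, so that $\Delta(w)=w^\top P_0w$. Write $v_k\in O_k\mathcal C$ for the reconstructed groups. By Lemma B.5 and $\omega/(1+\omega)=\delta$,
$$N_k=\delta p_kI+O(\varepsilon),\qquad (1+\omega)y_k=x_k+O(\varepsilon\|x_k\|).$$

*Step 1: the targets have bounded energy.* Since $H\succeq I$, every $v$ satisfies $\|v\|^2\le2\|w\|^2+2\mathcal L(v)$. The $\mu_k$ and the eigenvalues of the $M_k$ are bounded above and below by positive constants. So (9) bounds $\sum_k\|v_k-y_k\|^2$, and hence $\sum_k\|y_k\|^2$, by $C(\|w\|^2+\mathcal L(v))$. Also $\|P_0^{-1}\|\le C$, which gives $\|w\|^2\le C\Delta(w)$. Thus
$$\sum_k\|x_k\|^2\le C\big(\Delta(w)+\mathcal L(v)\big).\tag{15}$$

*Step 2: the lower bound.* Consider a one-pass strategy. We may assume that $\mathbb E\mathcal L<\infty$, so all terms below are integrable. Let $\mathbb E_k$ denote expectation conditional on $O_1,\dots,O_{k-1}$ and the strategy's randomness. These determine $x_k$, and $O_k$ is independent of them. Since $\mathcal C$ is closed under scaling,
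$$\mathbb E_k\operatorname{dist}(x_k,O_k\mathcal C)^2=\delta\|x_k\|^2.\tag{16}$$
Whatever $v_k$ is chosen, (8) and (16) give
$$\mathbb E_k\,d_k(v_k)\ge\lambda_{\min}(M_k)\,\delta\|x_k\|^2-x_k^\top N_kx_k\ge-C\varepsilon\|x_k\|^2.$$
Lemma B.1 and (15) now yield $\mathbb E\mathcal L\ge\Delta(w)-C\varepsilon(\Delta(w)+\mathbb E\mathcal L)$. Rearranging proves (ii).

*Step 3: the upper bound.* Let $\tilde x=(1+\omega)y_k$. By Lemma B.2, the candidates of RiSO include a point $a\in O_k\mathcal C$ nearest to $\tilde x$. It satisfies
$$\|a-x_k\|\le\operatorname{dist}(x_k,O_k\mathcal C)+2\|\tilde x-x_k\|.$$
This distance is at most $\|x_k\|$, so
$$\|v_k-x_k\|^2_{M_k}\le p_k\operatorname{dist}(x_k,O_k\mathcal C)^2+C\varepsilon\|x_k\|^2.$$
By (8) and (16), $\mathbb E_k\,d_k(v_k)\le C\varepsilon\|x_k\|^2$.

Zero is always a candidate, so $\|v_k\|\le C\|x_k\|$. By induction on $k$, the output is bounded as a function of the $O_j$, and hence $\mathbb E\mathcal L<\infty$. Lemma B.1 and (15) give $\mathbb E\mathcal L\le\Delta(w)+C\varepsilon(\Delta(w)+\mathbb E\mathcal L)$, which proves (i). ∎

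### B.4 The worst-case rate

Write $L=\ln(1/\delta)$ and
$$\psi(\theta)=\frac1D\sum_i\ln(1+\theta\lambda_i)=2\ln2\cdot R_{\rm rc}(\theta).$$

**Lemma B.6 (Rate identity).** *Fix $0\le k\le K$. Put $u_j=1/(1+p_k\tau_j)$ for $j>k$ and $u_j=1$ for $j\le k$, and let*
$$J_k=\ln\Big(\frac1K\sum_ju_j\Big)-\frac1K\sum_j\ln u_j\ \ge0.$$
*Then $u_j\in[\delta,1]$ for all $j$, and*
$$\Big(1-\frac kK\Big)L-\frac{\ln\kappa}K\ \le\ \psi(\theta_k)+J_k\ \le\ \Big(1-\frac kK\Big)L.$$

*Proof.* Lemma B.3 gives $1\le p_0\le\dots\le p_K\le\kappa$. Since $1+p_j\tau_j=1/\delta$, we get $u_j\in[\delta,1]$. For $\sigma\in[0,\infty)^K$, consider
$$f(\theta,a,\sigma)=\psi(\theta)+\frac1K\sum_j\ln(1+a\sigma_j)-\ln(1+a\theta).$$
Let $\Phi(\sigma)$ be its value at $\theta=\Theta(\sigma)$ and $a=p(\theta)$. At that point $1/(1+a\theta)=n(\theta)$, so
$$\partial_\theta f=m-pn=0,\qquad a\,\partial_af=n-\frac1K\sum_j\frac1{1+a\sigma_j}=0.$$
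Consequently,
$$\frac{\partial\Phi}{\partial\sigma_j}=\frac1K\cdot\frac a{1+a\sigma_j}.$$
Moreover, $\Phi(0)=0$, and by (4), $\Phi(0,\dots,0,\tau_{k+1},\dots,\tau_K)=\psi(\theta_k)+J_k$.

Raise $\sigma_j$ from $0$ to $\tau_j$, successively for $j=K,\dots,k+1$. During step $j$, the value $a$ stays in $[p_{j-1},p_j]$. The increase of $K\Phi$ is therefore at most $\ln(1+p_j\tau_j)=L$, and at least
$$\ln(1+p_{j-1}\tau_j)\ge L-\ln(p_j/p_{j-1}).$$
The terms $\ln(p_j/p_{j-1})$ sum to at most $\ln\kappa$. ∎

**Proof of Theorem 3.** (i) We have $\mathbb E_w\Delta(w)=\operatorname{tr}P_0$, and $m(\theta_0)\ge\delta$ because $\theta_0\le1/\omega$. Apply Theorem 2 and Lemma B.5.

(ii) Use Lemma B.6 with $k=0$, and write the mean of the $u_j$ as $t+(1-t)\delta$ with $t\in[0,1]$. On $[\delta,1]$, the convex function $-\ln u$ lies below its chord. Hence
$$J_0\le\ln\big(t+(1-t)\delta\big)+(1-t)L,$$
and so
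$$\psi(\theta_0)\ge tL-\ln\big(t+(1-t)\delta\big)-\frac{\ln\kappa}K.$$
The claim follows from (6).

(iii) Let $t\in(0,1)$ attain the minimum in (6), so that $t+(1-t)\delta=\ell$. Take $\lceil\eta D\rceil$ eigenvalues equal to $\kappa=e^{tL/\eta}$, and the rest equal to $1$. Below, $o(1)$ refers to the limit $D\to\infty$ followed by $\eta\to0$. Since $1+\theta\kappa\le\kappa(1+\theta)$,
$$\psi(\theta)\le\frac{\lceil\eta D\rceil}D\ln\kappa+\ln(1+\theta).\tag{17}$$
The first term is $tL+o(1)$, so it suffices to prove that $1/(1+\theta_0)\ge\ell-o(1)$.

This is clear if $\theta_0\le\sqrt\eta$. Otherwise, let $k$ be the largest index with $\theta_k>\sqrt\eta$. Since $\theta_K=0$, we have $k<K$. By Lemma B.6,
$$(1-k/K)L\ge\psi(\theta_k)\ge\eta\ln(\sqrt\eta\,\kappa)=tL-o(1),$$
so $k/K\le1-t+o(1)$. Next, $p_0\le p_{k+1}$ and (4) give
$$\frac1K\sum_{j>k+1}\frac{p_0\tau_j}{1+p_0\tau_j}\le\frac1K\sum_{j>k+1}\frac{p_{k+1}\tau_j}{1+p_{k+1}\tau_j}=1-n(\theta_{k+1})\le\frac{\lceil\eta D\rceil}D+\sqrt\eta=o(1).$$
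For $j\le k+1$, we use $p_0\tau_j/(1+p_0\tau_j)\le1-\delta$. Equation (4) at $\theta_0$ then yields
$$1-n(\theta_0)\le(1-t)(1-\delta)+o(1)=1-\ell+o(1).$$
Finally, $n(\theta_0)\le1/(1+\theta_0)$, because all $\lambda_i\ge1$. ∎

**Proof of Corollary 4.** Multiplying every $e_i$ by $4^{-b}$ in the definition of waterfilling shows that $\mathsf D_{\rm wf}(R+b)\le4^{-b}\mathsf D_{\rm wf}(R)$ for $b\ge0$.

Choose $b>0$ with $R+b<R_\star(\delta)-0.11$. For large $D$, Theorem 3(ii) and [15, Theorem 3] give
$$m(\theta_0)\le\mathsf D_{\rm wf}(R+b)\le4^{-b}\mathsf D_{\rm wf}(R).$$
The factor $4^{-b}$ absorbs the factor $1+O(\varepsilon)$ in Theorem 3(i).

For the converse, choose $b>0$ with $R-b>R_\star(\delta)$. Theorem 3(iii) provides spectra with $R_{\rm rc}(\theta_0)\le R-b$. Taking $e_i=1/(1+\theta_0\lambda_i)$ shows that $\mathsf D_{\rm wf}(R-b)\le m(\theta_0)$. Thus $m(\theta_0)\ge4^b\,\mathsf D_{\rm wf}(R)$, and Theorem 3(i) completes the proof. ∎

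### B.5 Causal strategies

**Proof of Proposition 5.** Let $\rho=R_\star(\delta)\ln2$ and $\eta=\rho/\ln\kappa$. Take $\lceil\eta D\rceil$ eigenvalues equal to $\kappa$, and the rest equal to $1$.

*RiSO.* Theorem 3(ii) gives $\psi(\theta_0)\ge2\rho-o(1)$ as $D\to\infty$. Inequality (17) holds for this spectrum too, so $\ln(1+\theta_0)\ge\rho-o(1)$. Hence $m(\theta_0)\le1/\theta_0\le2/\rho$ for large $D$. The upper bound follows from Theorem 3(i).

*Large pivots.* We have $V^\top HV\succeq\kappa\Pi$, where $\Pi$ is a uniformly random projection of rank $\lceil\eta D\rceil$. Random projections satisfy the Johnson–Lindenstrauss concentration inequality [26], and hence the restricted isometry property [27, Theorem 5.2]. In particular, there is an absolute $c_1>0$ such that, if $s\ln(D/s)\le c_1\eta D$, then with probability $1-e^{-\Omega(\eta D)}$ every $s$-sparse vector $a$ satisfies $\|\Pi a\|^2\ge\eta\|a\|^2/4$.

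For large $\kappa$ we may take $s=\lfloor\eta^2D\rfloor$. On this event, the principal submatrix of the rotated Hessian on any $\lfloor\eta^2K\rfloor$ groups is at least $(\kappa\eta/4)I$, for all $O_1,\dots,O_K$.

*Causal strategies.* Condition on the rotation and the strategy's randomness. Work in rotated coordinates, and number the groups in processing order. Block elimination gives
$$\mathcal L(v)=\sum_k\|w_k+b_k-v_k\|^2_{S_k}.$$
Here $b_k$ is a linear function of the errors $w_j-v_j$ for $j<k$, and $S_k$ is the Schur complement for group $k$ after eliminating the later groups. Its least eigenvalue is at least that of the principal submatrix on groups $k,\dots,K$. So $S_k\succeq(\kappa\eta/4)I$ for the last $\lfloor\eta^2K\rfloor$ groups.

By causality, $b_k$ is independent of $w_k\sim N(0,I_G)$. The set $\mathcal C$ is a union of at most $|\mathbb G|^G$ lines, and each lies in a hyperplane because $G\ge2$. Therefore, for every $b$ and every $h>0$,
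$$\Pr\big[\operatorname{dist}(w_k+b,\mathcal C)\le h\big]\le|\mathbb G|^Gh.$$
Taking $h=|\mathbb G|^{-G}/2$ gives $\mathbb E\|w_k+b_k-v_k\|^2\ge h^2/2$. Summing over the last groups,
$$\mathbb E\mathcal L\ge\lfloor\eta^2K\rfloor\,\frac{\kappa\eta}4\cdot\frac{h^2}2\ge\frac{cD\kappa}{\ln^3\kappa}.$$

*Waterfilling.* Take $e_i=c/\ln^3\kappa$ on the large eigenvalues and $e_i=1$ elsewhere. For large $\kappa$, the error per weight is at most $c\kappa/\ln^3\kappa$, and the rate is $O(\eta\ln\ln\kappa)=O(\ln\ln\kappa/\ln\kappa)$. ∎
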